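# On Graph Matching with Ambiguity Sets: A Short Proof of the Conditions for Typicality Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated Erdős–Rényi graphs are to be matched, given for each vertex of the second graph a shortlist, or *ambiguity set*, containing its label. Shariatnasab, Shirani, Garg and Erkip gave conditions under which typicality matching succeeds in four models of such side-information. This paper gives one short, self-contained proof for all four. It replaces the method of types by a first-moment bound for a clipped likelihood ratio, removes a regularity assumption, and lowers the leading constant from 4 to any number above 2. In a boundary regime of ambiguity sets of constant size, the original statement needs a hypothesis that its proof uses tacitly, and a counterexample shows that it is false without one. The necessary conditions for seeded and equiprobable ambiguity sets also receive a short proof, and those stated for the other two models are shown to be false.

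## I. Introduction

Graph matching asks for the hidden correspondence between the vertices of two graphs that describe the same entities. It arises, for instance, when an anonymized social network is compared with a public one. The correlated Erdős–Rényi (ER) model for this task goes back to Pedarsani and Grossglauser [3]. Cullina and Kiyavash [4] studied exact recovery, and Hall and Massoulié [5] and Ding and Du [6] studied partial recovery. For Gaussian and dense binary graphs without side-information, Wu, Xu and Yu [7] located the threshold for almost exact recovery at a mutual information of $2\log n/n$ per edge.

Shariatnasab, Shirani, Garg and Erkip [1] considered side-information in the form of ambiguity sets, which generalize seeds. Their main result, Theorems 2–5 of [1], is a sufficient condition for the success of the typicality matching (TM) strategy in four models. Its proof, the only one we know of, takes a union bound in each model over a large-deviation estimate from [2]. That estimate carries the difficulty. It is obtained by reducing to standard permutations and applying the method of types to dependent sequences, and its exponent is a minimum over types.

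The present paper makes the following contributions:

- We prove the main result of [1] (Theorem 3 below) without that estimate. The tools are Markov's inequality, convexity and one summation by parts. We do not need the assumption in [1] that $\log(P_XP_Y/P_{X,Y})\le o(\log n)$.
- The same argument yields a weaker sufficient condition (Theorem 2), which is a single inequality with no optimization.
- We show that the statement in [1] needs a proviso when the ambiguity sets have constant size (Proposition 1). Our proviso holds whenever the proof in [1] applies.
- We prove the first two necessary conditions of [1, Theorem 6] without second moments, and give counterexamples to the other two.

Several ingredients come from earlier work. Splitting vertex pairs into orbits is standard [4], [7]. Taking a separate union bound over sets of fixed points is an idea of [7]. The rate $1-1/j$ for orbits of length $j$, and the grouping of vertex cycles by length, appear for sparse binary graphs in [6]. Our converse is the usual entropy argument [7, Remark 1] with side-information added. The simplification comes from the clipped score of Lemma 2 and from the direct use of these rates in Lemma 3 and Theorem 1.

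*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$ and $N=\binom n2$. The letter $e$ denotes an unordered pair of vertices, and $\pi(e)$ is its image under a permutation $\pi$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. Away from the main argument we use the standard bounds

$$\sum\big(\sqrt P-\sqrt R\big)^2\le D(P\|R)\le\sum\frac{(P-R)^2}{R}.\tag{1}$$

## II. Problem Formulation

Edge attributes take values in an alphabet of fixed size $\ell$. Their joint law $P=P_{X,Y}$ may depend on $n$. We discard letters of marginal probability zero and write $Q=P_XP_Y$. For the analysis, each vertex is named by its true label.

**Definition 1 (Correlated ER Graphs).** A pair $e\subseteq[n]$ has attribute $X_e$ in the first graph and $Y_e$ in the second. The $N$ pairs $(X_e,Y_e)$ are independent with law $P$.

A labeling of the second graph is now a permutation $\pi$ of $[n]$. It places $Y_e$ against $X_{\pi(e)}$, and its fixed points are the correctly labeled vertices.

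**Definition 2 (Ambiguity Sets and Matching Strategy).** The ambiguity sets are random sets $\mathcal L_v\subseteq[n]$, independent of the edges, with $v\in\mathcal L_v$. A permutation $\pi$ of a set $W\subseteq[n]$ is *consistent* if $\pi(v)\in\mathcal L_v$ for all $v\in W$. A matching strategy sees the labeled first graph, the unlabeled second graph and the ambiguity sets, and outputs a labeling. It *succeeds* if the expected fraction of correctly labeled vertices tends to 1.

One parameter will measure the size of the ambiguity sets. For a permutation $\pi$ of $W$, let $d(\pi)$ be $|W|$ minus the number of cycles of $\pi$, with fixed points counted as cycles.

**Definition 3 (Spread).** The ambiguity sets have *spread* $\Delta\ge1$ if

$$\mathbb E\sum_{\pi}\Delta^{-d(\pi)}\le2^n,$$

where the sum is over the consistent permutations of $[n]$.

**Lemma 1.** *The ambiguity sets have spread $\Delta$ in each of the following cases:*

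*(a) $\Delta=nq$, where $1/n\le q\le1$ and every permutation that moves $k$ vertices is consistent with probability at most $q^k$;*

*(b) every ambiguity set has at most $\Delta$ elements.*

*Proof.* Let $A$ be the set of vertices that are not the largest in their cycle. Then $|A|=d(\pi)$, every vertex of $A$ is moved, and the restriction of $\pi$ to $A$ determines $\pi$. In both cases, the expected number of consistent permutations with a given $A$ is therefore at most $\Delta^{|A|}$. There are at most $2^n$ sets $A$. ∎

## III. Permutations of Pairs of Sequences

Fix $\beta\in(0,1)$, and put

$$D_\beta=D\big(P\,\|\,\beta P+(1-\beta)Q\big),\qquad r=P/Q,\qquad b=\log(1/\beta).$$

**Definition 4 (Clipped Score).** The score $s(x,y)$ is $(1-\beta)\log r(x,y)$, clipped to the interval $[-b,b]$. Its mean under $P$ is denoted by $\mu$.

**Lemma 2.** *Let $(X,Y)$ have law $P$. Then*

$$\mathbb E\exp s(X,y)\le1\ \text{ for every }y,\qquad \mathbb E\exp(-s(X,Y))\le1,\qquad \mu\ge D_\beta .$$

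*Proof.* The weighted AM–GM inequality gives $\max(\beta,z^{1-\beta})\le\beta+(1-\beta)z$ for $z\ge0$. Taking $z=r$ and $z=1/r$, we get

$$\exp s\le\beta+(1-\beta)r,\qquad \exp(-s)\le\beta+(1-\beta)/r .$$

The claims follow because $\mathbb E\,r(X,y)=1$, $\mathbb E[1/r(X,Y)]\le1$ and $D_\beta=-\mathbb E\log\big(\beta+(1-\beta)/r(X,Y)\big)$. ∎

The next lemma handles all the dependence that a permutation creates.

**Lemma 3.** *Let $m\ge2$, and let $(X_i,Y_i)$, with $i$ taken modulo $m$, be independent with law $P$. For $0\le t\le1-1/m$,*

$$\mathbb E\exp\Big(t\sum_{i=1}^m s(X_{i+1},Y_i)\Big)\le1 .$$

*Proof.* Let $w_i=\exp s(X_{i+1},Y_i)$. Average $w_1\cdots w_{m-1}$ over $(X_m,Y_m)$, then over $(X_{m-1},Y_{m-1})$, and so on. The first bound of Lemma 2 removes one factor at each step, so this product has mean at most 1. By symmetry, so does each of the $m$ products that omit one $w_i$. Their geometric mean is $(w_1\cdots w_m)^{1-1/m}$, so AM–GM settles the case $t=1-1/m$. Jensen's inequality gives the smaller values of $t$. ∎

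**Theorem 1 (Scores of Consistent Labelings).** *Fix $\beta,\eta\in(0,1)$, and let the ambiguity sets have spread $\Delta$. There is a constant $C=C(\beta,\eta)$ such that, with high probability, every consistent labeling $\pi$ satisfies*

$$\sum_e s(X_{\pi(e)},Y_e)\le(\alpha^2+\eta)N\mu+(1-\alpha)n\log\Delta+Cn,$$

*where $\alpha n$ is the number of fixed points of $\pi$.*

*Proof.* See Appendix A.

In words, pairs of correctly labeled vertices earn their usual score, and mislabeled vertices earn at most $\log\Delta$ each on average.

## IV. Sufficient Conditions for Successful Matching

### A. Typicality Matching Strategy

A labeling $\pi$ is *$\epsilon$-typical* if the empirical distribution of the $N$ pairs $(X_{\pi(e)},Y_e)$ is within $\epsilon$ of $P$ in every entry and vanishes wherever $P$ does. The TM strategy [1], [2] uses a tolerance $\epsilon=\omega(1/n)$ and outputs a uniformly chosen labeling that is both consistent and $\epsilon$-typical.

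By Chebyshev's inequality, the true labeling is typical with probability at least $1-1/(N\epsilon^2)=1-o(1)$. So the strategy has an output with high probability.

**Theorem 2.** *Let the ambiguity sets have spread $\Delta_n$, and let every consistent labeling have at least $\gamma_nn$ fixed points. Suppose that, for some fixed $\beta\in(0,1)$ and $c>2$,*

$$nD_\beta\to\infty\qquad\text{and}\qquad(1+\gamma_n)D_\beta\ge c\,\frac{\log\Delta_n}{n}.$$

*Then the TM strategy succeeds for every tolerance with $\epsilon=\omega(1/n)$ and $\epsilon=o(D_\beta)$.*

*Proof.* See Appendix B.

### B. Seeded, Equiprobable and Correlated Ambiguity Sets

We attach parameters $q_n$ and $\gamma_n$ to each of the four models of [1], with $\gamma_n=0$ except in the first.

1. **Seeded matching.** A uniformly chosen set of $\gamma_nn$ vertices have $\mathcal L_v=\{v\}$, and the others have $\mathcal L_v=[n]$. Put $q_n=1$.
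2. **Equiprobable ambiguity sets.** Each wrong label enters each set independently with probability $p_n$. Put $q_n=p_n$.
3. **Randomly generated distribution.** Independent numbers $\rho_1,\dots,\rho_n$ are drawn from a density on $[0,1]$. Given these, label $i$ enters each $\mathcal L_v$, $v\ne i$, independently with probability $\rho_i$. Put $q_n=\mathbb E\rho_1$.
4. **Symmetrically correlated ambiguity sets.** The pairs $(\mathbf 1\{u\in\mathcal L_v\},\mathbf 1\{v\in\mathcal L_u\})$, $u<v$, are independent with law $P_{U,V}$, where $P_U=P_V$. Put $q_n=\max\big(P_{U,V}(1,1),P_U(1)^2\big)^{1/2}$.

In each model, a permutation that moves $k$ vertices is consistent with probability at most $q_n^k$. This is immediate in models 1 and 2. In model 3, the $k$ wrong labels are distinct, so the $k$ inclusions are independent. In model 4, the cycles contribute independently: a transposition contributes $P_{U,V}(1,1)\le q_n^2$, and a cycle of length $j\ge3$ contributes $P_U(1)^j\le q_n^j$. By Lemma 1, the sets have spread $nq_n$ whenever $nq_n\ge1$.

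The conditions in [1] use the exponent

$$E_\beta=\frac12\min\Big[(1-\beta)D(t'\|P_X)+\beta D(t''\|P_X)+D\big(P\,\|\,\beta P+(1-\beta)P_XP_{Y''}\big)\Big].$$

The minimum is over distributions $t',t''$ with $(1-\beta)t'+\beta t''=P_X$, and $P_{Y''}=\sum_xt'(x)P_{Y|X}(\cdot|x)$.

**Theorem 3 (Theorems 2–5 of [1]).** *In any of the four models, suppose that for some sequence $\alpha_n\to1$ in $[0,1]$,*

$$2(1-\alpha)\frac{\log n}{n-1}\le E_{\alpha^2}-2(1-\alpha)\frac{\log q_n}{n},\qquad\gamma_n\le\alpha\le\alpha_n.\tag{2}$$

*If $nq_n$ has a limit point in the open interval $(1,\infty)$, suppose also that $\min_{x,y}P(x,y)=\Omega(1/n)$. Then the TM strategy succeeds for a suitable $\epsilon=\omega(1/n)$. When $nq_n\to\infty$, it is enough that $n\epsilon\to\infty$ and $n\epsilon=o(\log(nq_n))$.*

*Proof.* See Appendix C.

**Remark 1.** The tolerance is chosen in [1] as well, by letting $n\epsilon$ grow slowly. The proviso on $\min P$ is not printed in the theorems of [1]. However, their proofs apply an estimate that requires $\epsilon\le\frac12\min P$, so they assume $\min P=\omega(1/n)$ throughout. The next result shows that the proviso cannot simply be deleted.

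**Proposition 1.** *Consider model 2 with $p_n=c/n$, where $c>1$ is fixed. There are binary edge distributions that satisfy (2) and $\max\log(Q/P)=o(\log n)$, and for which the TM strategy fails for every $\epsilon=\omega(1/n)$.*

*Proof.* See Appendix D.

## V. Necessary Conditions for Successful Matching

In this section the true labeling is uniformly random. In models 1 and 2 it is then uniform over the consistent labelings given the ambiguity sets, as assumed in [1].

**Theorem 4.** *In models 1 and 2, if some strategy succeeds, then*

$$2(1-\gamma_n)\frac{\log(nq_n)}n\le(1-\gamma_n^2)\,I(X;Y)+o\Big(\frac{\log n}n\Big).\tag{3}$$

*Proof.* See Appendix E.

This gives the first two conditions of [1, Theorem 6], the seeded one strengthened by the factor $1-\gamma_n^2$.

**Remark 2 (Tightness).** Suppose that $P\le\kappa Q$ for a constant $\kappa$. By (1),

$$I(X;Y)-D_\beta=\mathbb E\log\big(1+\beta(r-1)\big)\le\beta\sum\frac{(P-Q)^2}Q\le4\kappa\beta\sum\big(\sqrt P-\sqrt Q\big)^2\le4\kappa\beta\, I(X;Y).$$

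Since $\beta$ may be taken small, Theorem 2 then holds with $I(X;Y)$ in place of $D_\beta$. For such edge distributions, the threshold is $(1+\gamma)I(X;Y)\sim2\log(nq_n)/n$, both for a fixed seed fraction $\gamma<1$ and for $p_n=n^{-a}$ with $0<a<1$.

**Remark 3.** Theorem 6 of [1] also asserts (3) for models 3 and 4. Both assertions fail.

In model 3, let $\rho_1$ be uniform on $[1/2,1]$ with probability $n^{-1/2}$, and uniform on $[0,n^{-2}]$ otherwise. A given label enters some wrong set with probability at most $n^{-1/2}+n^{-1}$. Every consistent labeling places all the other labels correctly. So matching succeeds with $I(X;Y)=0$, whereas (3) demands $I(X;Y)\ge(1-o(1))\log n/n$.

In model 4, let $U=V$ and $P_U(1)=n^{-3/4}$. With high probability every ambiguity set has at most $2n^{1/4}$ elements. Condition on this event, and let $X,Y$ be uniform bits with $I(X;Y)=\log n/n$. Then TM succeeds by Lemma 1(b) and Remark 2, whereas (3) demands $I(X;Y)\ge(5/4-o(1))\log n/n$.

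## VI. Conclusion

The sufficient conditions of [1] follow from one uniform bound on a clipped likelihood-ratio score. The side-information enters that bound only through a count of consistent permutations, so the four models need no separate analysis. For bounded likelihood ratios, the resulting condition meets the converse in the seeded and equiprobable settings of Remark 2.

## Appendix A: Proof of Theorem 1

Let $\pi$ be a permutation of a set $W\subseteq[n]$. Call a pair in $W$ *antipodal* if some power of $\pi$ exchanges its two vertices. These vertices are then opposite each other on an even cycle, so there are at most $n/2$ antipodal pairs.

The *level* of any other pair is the larger of the cycle lengths of its two vertices. Its orbit under $\pi$ is at least as long as its level, since a power of $\pi$ that preserves the pair fixes both vertices. Let $S_j$ be the sum of $s(X_{\pi(e)},Y_e)$ over the pairs of level $j$, and let $n_j$ be the number of vertices on cycles of length $j$. For $W=[n]$,

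$$\sum_es(X_{\pi(e)},Y_e)\le S_1+\sum_{j\ge2}S_j+bn/2.\tag{4}$$

**Pairs of fixed points.** Put $\tau=\eta\beta^2$. For $|x|\le b$, Taylor's formula gives

$$\exp(\tau x)-1-\tau x\le\frac{\tau^2x^2}{2\beta}=\eta\tau\,\frac{\beta x^2}2\le\eta\tau\big(\exp(-x)-1+x\big).$$

By Lemma 2, it follows that $\mathbb E\exp(\tau s(X,Y))\le1+\tau(1+\eta)\mu\le\exp(\tau(1+\eta)\mu)$. By Markov's inequality, for each $F\subseteq[n]$,

$$\Pr\Big[\sum_{e\subseteq F}s(X_e,Y_e)>(1+\eta)\mu\binom{|F|}2+\frac n\tau\Big]\le\exp(-n).$$

There are $2^n$ sets $F$. So with high probability, every labeling satisfies

$$S_1\le(\alpha^2+\eta)N\mu+n/\tau.\tag{5}$$

**The other pairs.** For a permutation $\pi$ of any set $W\subseteq[n]$, define

$$T(\pi)=\sum_{j\ge2}\Big(1-\frac1j\Big)\big(S_j-n_j\log\Delta\big).$$

The pairs of level $j$ split into orbits of length at least $j$, and distinct orbits involve independent variables. Also $\sum_j(1-1/j)n_j=d(\pi)$. Lemma 3 therefore gives

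$$\mathbb E\exp T(\pi)\le\Delta^{-d(\pi)}.$$

Extending $\pi$ by the identity outside $W$ changes neither its consistency nor $d(\pi)$. Since the ambiguity sets are independent of the edges, Definition 3 yields

$$\mathbb E\sum_{W\subseteq[n]}\ \sum_{\pi\text{ consistent on }W}\exp T(\pi)\le4^n.$$

By Markov's inequality, with high probability $T(\pi)\le2n$ for all these $W$ and $\pi$.

On this event, let $\pi$ be a consistent labeling. Its restriction to the cycles of length at most $m$ is also consistent, so

$$T_m:=\sum_{j=2}^m\Big(1-\frac1j\Big)\big(S_j-n_j\log\Delta\big)\le2n\qquad\text{for every }m.$$

The weights $c_j=j/(j-1)$ are positive and decrease from $c_2=2$. Summation by parts gives

$$\sum_{j=2}^n\big(S_j-n_j\log\Delta\big)=\sum_{j=2}^{n-1}(c_j-c_{j+1})T_j+c_nT_n\le4n.\tag{6}$$

Since $\sum_{j\ge2}n_j=(1-\alpha)n$, inequalities (4)–(6) prove the theorem with $C=4+1/\tau+b/2$. ∎

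## Appendix B: Proof of Theorem 2

We have $\mu\ge D_\beta$ and $\epsilon=o(D_\beta)$. Hence a typical labeling has score at least $N(\mu-\ell^2b\epsilon)=(1-o(1))N\mu$. The hypotheses also give

$$\frac n{N\mu}=o(1),\qquad\frac{n\log\Delta_n}{N\mu}\le\frac2c(1+\gamma_n)+o(1).$$

Fix $\eta\in(0,1)$, divide the bound of Theorem 1 by $N\mu$, and use $\gamma_n\le\alpha$. With high probability, every consistent typical labeling satisfies

$$1\le\alpha^2+\eta+\frac2c(1-\alpha)(1+\alpha)+o(1),$$

where the $o(1)$ term does not depend on the labeling. That is, $(1-2/c)(1-\alpha^2)\le\eta+o(1)$. As $\eta$ is arbitrary, the fraction of correct labels in the output tends to 1 in probability, and hence in mean. ∎

## Appendix C: Proof of Theorem 3

Along indices with $\gamma_n\ge\alpha_n$, the seeds alone ensure success. So assume $\gamma_n<\alpha_n$. Put $\lambda_n=\log(nq_n)$ and $K_n=nD_{1/16}$. The choice $t'=t''=P_X$ shows that $E_\beta\le D_\beta/2$, so (2) implies

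$$nD_{\alpha^2}\ge4(1-\alpha)\lambda_n,\qquad\gamma_n\le\alpha\le\alpha_n.\tag{7}$$

The function $\beta\mapsto D_\beta$ is convex and vanishes at 1, so $D_\beta/(1-\beta)$ is nonincreasing. Take $\alpha=\max(\gamma_n,1/4)$, for which $1+\alpha\le\frac54(1+\gamma_n)$. For large $n$ with $\lambda_n\ge0$,

$$K_n\ge\frac{15}{16}\cdot\frac{nD_{\alpha^2}}{1-\alpha^2}\ge\frac{15\lambda_n}{4(1+\alpha)}\ge\frac{3\lambda_n}{1+\gamma_n}.\tag{8}$$

If $nq_n\to\infty$, Theorem 2 applies with $\beta=1/16$ and $c=3$, and the proof is complete.

**Small ambiguity sets.** Suppose now that $nq_n\not\to\infty$. We are then in model 2, 3 or 4, and $\gamma_n=0$.

We claim that there is no subsequence on which $K_n$ is bounded and $\lambda_n$ stays above a positive constant. On such a subsequence $\lambda_n$ would be bounded, by (8), so the proviso would give $\min P=\Omega(1/n)$. Let $R=(P+15Q)/16$. By (1), $|\sqrt R-\sqrt P|=O(n^{-1/2})$ in each entry. Hence $R=O(P)$ and $(Q-P)^2/P=O(1/n)$. The upper bound in (1) then gives $nD_{\alpha^2}=O((1-\alpha)^2)$, uniformly for $\alpha\ge1/2$. This contradicts (7) for a fixed $\alpha$ close to 1, and proves the claim.

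By the claim, $K_n\to\infty$ along the indices with $\lambda_n>0$ and $K_n\lambda_n\ge1$. There Theorem 2 applies, by (8). Along the other indices, the claim gives $\limsup\lambda_n\le0$, and the ambiguity sets alone suffice, as in [8]. Indeed, the expected number of consistent labelings with $k$ errors is at most

$$n(n-1)\cdots(n-k+1)\,q_n^k\le\exp\Big(k\lambda_n-\frac{k(k-1)}{2n}\Big).$$

For every fixed $\delta>0$, the sum of these bounds over $k\ge\delta n$ tends to 0. ∎

## Appendix D: Proof of Proposition 1

For large $n$, let

$$P_X(1)=P_Y(1)=a=\sqrt{32c/n},\qquad P(1,1)=a^2/\log n,\qquad\alpha_n=1-8/\log n.$$

All entries of $P$ are positive, and $\max\log(Q/P)=\log\log n$.

**Condition (2) holds.** Let $\alpha\le\alpha_n$ and $u=1-\alpha^2$, so that $P(1,1)\le ua^2/8$. Consider any $t'$ in the definition of $E_{\alpha^2}$. If $P_{Y''}(1)\le a/2$, data processing and (1) give

$$D(t'\|P_X)\ge D(P_{Y''}\|P_Y)\ge\big(\sqrt a-\sqrt{a/2}\big)^2\ge a^2.$$

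Otherwise the mixture in the third divergence gives $(1,1)$ mass at least $ua^2/2$, so that divergence is at least $ua^2/8$ by (1). Thus $E_{\alpha^2}\ge ua^2/16\ge2c(1-\alpha)/n$. Condition (2) asks only for $E_{\alpha^2}\ge2(1-\alpha)(\log c+o(1))/n$.

**The strategy fails.** Let $\pi^*$ be a uniformly chosen consistent labeling, independent of the edges. Under $\pi^*$, the expected frequency of $(1,1)$ is at most $a^2=o(\epsilon)$, and also $P(1,1)=o(\epsilon)$. The two marginal frequencies of 1 are within $o(\epsilon)$ of $a$ with high probability. These three frequencies determine the empirical distribution, so $\pi^*$ is typical with high probability. The TM output can therefore be coupled to equal $\pi^*$ with high probability.

But $\pi^*$ uses only the ambiguity sets. Ding, Wu, Xu and Yang [8, Theorem 2 and Remark 2] proved the following. If a uniformly random perfect matching is planted in an $n\times n$ bipartite graph whose other edges appear independently with probability $c/n$, for fixed $c>1$, then every estimator of the matching has an expected error fraction bounded away from zero. By symmetry, the expected error of $\pi^*$ does not depend on the true labeling. So $\pi^*$ fails, and TM fails with it. ∎

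## Appendix E: Proof of Theorem 4

Let $\sigma$ be the true labeling, $G$ the observed pair of graphs, and $\mathbf B$ the ambiguity sets. Given the output of a successful strategy, $\sigma$ is specified by the set of mislabeled vertices and their true labels. Hence $H(\sigma|G,\mathbf B)\le n\log2+o(n)\log n$, and so

$$H(\sigma|\mathbf B)\le I(\sigma;G|\mathbf B)+o(n\log n).\tag{9}$$

We use twice the fact that $I(A;Z)\le\mathbb E\,D(P_{Z|A}\|R)$ for every reference law $R$.

First, given $\mathbf B$, take the reference law for $G$ under which the attribute pairs between two seeds are independent with law $P$, and all other attributes are independent with their own marginals. This gives

$$I(\sigma;G|\mathbf B)\le\Big(N-\binom{\gamma_nn}2\Big)I(X;Y)\le\frac{n^2}2(1-\gamma_n^2)I(X;Y).$$

Second, in model 2, take the reference law for $\mathbf B$ under which all $n^2$ inclusions are independent with probability $p_n$. This gives $I(\sigma;\mathbf B)\le n\log(1/p_n)$, so $H(\sigma|\mathbf B)\ge\log n!+n\log p_n$. In model 1, $H(\sigma|\mathbf B)=\log\big((n-\gamma_nn)!\big)$.

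Since $\log m!\ge m\log n-n$, both models satisfy $H(\sigma|\mathbf B)\ge(1-\gamma_n)n\log(nq_n)-n$. Substituting in (9) and dividing by $n^2/2$ gives (3). ∎
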